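\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}

\title{The optimal approximate maximum entropy principle\\ for pairwise moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Risteski showed that, given the pairwise moments of a distribution on $\{-1,1\}^n$, one can efficiently sample a distribution that matches them up to constant factors and has entropy $\Omega(n)$. Their entropy guarantee is below $n/25$, and it applies only when the moment factor is below $0.404$. We show that no entropy has to be lost. Goemans--Williamson rounding, whose moment factor is $2/\pi$, has at least the entropy of the maximum entropy distribution with the given moments.

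We also determine the exact tradeoff between the moment factor and the worst-case entropy per coordinate. It is attained by adding logistic noise to a Gaussian vector before taking signs. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time sampler beats this curve at any point, or beats the factor $2/\pi$, even if the input is promised to consist of the moments of a true distribution. As an application we obtain a convex relaxation of the Ising log-partition function whose entropy term is rounded without loss.
\end{abstract}

\section{Introduction}

\textbf{Maximum entropy principle.} Among the distributions on $\{-1,1\}^n$ with prescribed moments $\Sigma_{i,j}=\E[\x_i\x_j]$, the principle of \citet{jaynes} selects the one with the largest entropy. Computing maximum entropy distributions is hard in general \citep{bgs,sv}. \citet{lr} therefore proposed a bi-criteria version: sample a distribution that preserves each moment up to a constant factor and has entropy comparable to the maximum. They proved that the sign vector of a Gaussian with covariance $\Sigma+\beta I$ does this when $\beta$ is a large enough constant.

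This leaves two questions. Is a loss in entropy necessary at all? And which pairs of guarantees, one for the moments and one for the entropy per coordinate, can an efficient sampler achieve?

We answer both. For the first, we compare the rounded distribution with the maximum entropy distribution one coordinate at a time, through the error of predicting that coordinate linearly from the earlier ones. The rounded distribution does at least as well in every coordinate. For the second, we replace the Gaussian noise by logistic noise and prove a matching hardness result. The main obstacle is that the sampler only has to work on true moments. A reduction must therefore write down the exact moments of a distribution over NP witnesses without knowing any witness.

\medskip\noindent\textbf{Variational methods.} Li and Risteski used their principle to analyze convex relaxations of the log-partition function in which the entropy is replaced by the constant $n$. Our comparison supplies a concave upper bound on the entropy that depends on $\Sigma$ and that hyperplane rounding always reaches. The approximation ratios of hyperplane rounding thus hold at every temperature with the same constants.

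\section{Statements of results and prior work}
\label{s:results}

Entropy is measured in bits, and $h(z)$ is the entropy of a $\pm1$ variable with mean $z$. The letter $Z$ denotes a standard Gaussian. A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. It is \emph{realizable} if it equals $\E_\mu[\x\x^\top]$ for a distribution $\mu$ on $\{-1,1\}^n$; a global random sign then makes $\mu$ centered. We write $H^*(\Sigma)$ for the largest entropy of such a $\mu$, and put $H^*(\Sigma)=0$ if there is none.

\medskip\noindent\textbf{Approximate maximum entropy.} For $t\in(0,\infty]$ let $f_t(z)=\tanh(tz)$, with $f_\infty=\sign$, and set
\[
a_t=\E[Zf_t(Z)],\qquad \eta_t=\E\,h(f_t(Z)).
\]
As $t$ grows, $a_t^2$ increases continuously and strictly from $0$ to $2/\pi$, and $\eta_t$ decreases continuously from $1$ to $0$. So the equation $\Ent(a_t^2)=\eta_t$ defines a function $\Ent$ on $(0,2/\pi]$.

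\begin{thm}[Main]
\label{t:main}
Let $\beta\ge0$ and $\alpha=\frac{2/\pi}{1+\beta}$. For every $n\times n$ correlation matrix $\Sigma$ there is an efficiently sampleable centered distribution $\tilde\mu$ on $\{-1,1\}^n$ such that
\[
\E_{\tilde\mu}[\x_i\x_j]=\lambda_{i,j}\Sigma_{i,j}\quad\text{with}\quad \frac{2/\pi}{1+\beta}\le\lambda_{i,j}\le\frac1{1+\beta}\qquad(i\ne j),
\]
and
\[
H(\tilde\mu)\ \ge\ \max\{H^*(\Sigma),\ \Ent(\alpha)\,n\}.
\]
Moreover $\Ent(\alpha)\ge\beta/(1+\beta)$. For $\beta=0$, $\tilde\mu$ is the law of $\sign(g)$ with $g\sim\mathcal N(0,\Sigma)$.
\end{thm}

The main theorem of \citet{lr} has the same window for $\lambda_{i,j}$. It requires $\beta\ge3^{-1/2}$, and its entropy bound is $\frac n{25}\cdot\frac{(3^{1/4}\sqrt\beta-1)^2}{\sqrt3\beta}<\frac n{25}$. Theorem~\ref{t:main} removes the restriction on $\beta$ and makes the approximation factor for the entropy equal to $1$. The next theorem shows that neither $2/\pi$ nor $\Ent(\alpha)$ can be improved, even if $\lambda_{i,j}$ is allowed to be as large as $1$.

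\begin{defn}
A distribution $\tilde\mu$ on $\{-1,1\}^n$ is an \emph{$(\alpha,\eta)$-approximation} of $\Sigma$ if $H(\tilde\mu)\ge\eta n$ and, for all $i,j$, $\E_{\tilde\mu}[\x_i\x_j]=\lambda_{i,j}\Sigma_{i,j}$ for some $\lambda_{i,j}\in[\alpha,1]$.
\end{defn}

\begin{thm}[Optimality]
\label{t:hard}
Fix $\alpha\in(0,1]$ and $\eta\in[0,1]$. Suppose that $\alpha>2/\pi$, or that $\alpha\le2/\pi$ and $\eta>\Ent(\alpha)$.
\begin{enumerate}
\item[(a)] Some correlation matrix has no $(\alpha,\eta)$-approximation.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given a realizable rational matrix $\Sigma$, always samples from an $(\alpha,\eta)$-approximation of $\Sigma$. This holds even if an error $o(1)$ in total variation is allowed.
\end{enumerate}
\end{thm}

The obstruction in (b) is computational. If $\mu$ realizes $\Sigma$, then multiplying its coordinates by independent signs of mean $\sqrt\alpha$ gives an $(\alpha,h(\sqrt\alpha))$-approximation for every $\alpha\le1$. As in the work of Li and Risteski, our sampler uses real random variables. Finite precision costs $o(1)$ in total variation, which is why (b) allows this error.

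We know of no earlier improvement of the Li--Risteski theorem. \citet{bb} observed empirically that thresholded Gaussians have high entropy. Their comparison is with the maximum entropy for the \emph{output} moments, whereas ours, like that of Li and Risteski, is for the input moments. \citet{ercan} proves sharp entropy bounds for sign vectors under a different constraint, domination by an isotropic Gaussian in convex order.

On the hardness side, \citet{bgs} and \citet{sv} treat fine approximations of maximum entropy distributions. Recently \citet{kmd} and \citet{cfr} proved that matching a selected list of moments within some constant error is hard, the former also when the listed values are true moments. Those hardness results concern additive error and do not involve entropy. The closest result to Theorem~\ref{t:hard} is that of \citet{brs}: it is NP-hard to maximize a positive semidefinite quadratic form over the hypercube within a factor better than $2/\pi$. It does not provide realizable moments to feed to a sampler.

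\medskip\noindent\textbf{Provable variational methods.} Let $\mathcal Z=\sum_{\x}\exp(\x^\top J\x)$ for a symmetric matrix $J$.

\begin{thm}
\label{t:var}
A convex relaxation over degree-2 pseudo-moments has a value $U$ with $\ln\mathcal Z\le U\le K\ln\mathcal Z$, where $K=\pi/2$ if $J$ has nonnegative entries, $K=\pi/2$ if $J\succeq0$, and $K=1.139$ if $J$ is the Laplacian of a graph with nonnegative weights.
\end{thm}

Li and Risteski prove the factors $50$ and $2$ in the first and third cases. In the first (ferromagnetic) case the Markov chain algorithm of \citet{js} is far more accurate, so the statement there is about the power of convex relaxations. Other entropy bounds in terms of second moments include the log-determinant bound \citep{wj} and the quantum entropy bound \citep{beyler}.

\section{Approximate maximum entropy principles}
\label{s:maxent}

Fix a correlation matrix $\Sigma$. We use the following rounding, which belongs to the RPR$^2$ family of \citet{fl}.

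\begin{defn}
To sample from $\tilde\mu_t$, draw $g\sim\mathcal N(0,\Sigma)$. Given $g$, draw $\x_1,\dots,\x_n\in\{-1,1\}$ independently with $\E[\x_i\mid g]=f_t(g_i)$.
\end{defn}

Equivalently, $\x_i=\sign(g_i+\xi_i/t)$, where the $\xi_i$ are independent and $\Pr[\xi_i\le y]=(1+\tanh y)/2$. The case $t=\infty$ is the rounding of \citet{gw}. We bound the entropy of $\tilde\mu_t$ first and its moments afterwards. The entropy comparison passes through the following quantity.

\begin{defn}
Let $d_i(\Sigma)=\min\{w^\top\Sigma w:\ w_i=1,\ w_j=0\text{ for }j>i\}\in[0,1]$. Put $\rho_i=\sqrt{1-d_i(\Sigma)}$ and
\[
\tilde H(\Sigma)=\sum_{i=1}^n h(\rho_i).
\]
\end{defn}

For any random vector with second moments $\Sigma$, the number $d_i$ is the mean squared error of the best linear prediction of coordinate $i$ from the earlier coordinates.

\begin{thm}
\label{t:entropy}
For every $t\in(0,\infty]$,
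\[
H^*(\Sigma)\ \le\ \tilde H(\Sigma)\ \le\ \sum_{i=1}^n\Big(1-\frac2\pi\arcsin\rho_i^2\Big)\ \le\ H(\tilde\mu_t).
\]
\end{thm}

Sequential prediction errors have been used to bound the entropy of binary vectors before, for example by \citet{ord}. Here we exploit that the \emph{linear} errors are the same for $\mu$ and for $g$. We use the standard expansion
\begin{equation}
\label{e:series}
1-h(z)=\sum_{k\ge1}p_kz^{2k},\qquad p_k=\frac1{2k(2k-1)\ln2},\qquad\sum_{k\ge1}p_k=1.
\end{equation}
It shows that $h(z)\ge1-z^2$, and that $u\mapsto h(\sqrt u)$ is concave and decreasing on $[0,1]$.

\begin{lem}
\label{l:scalar}
For $u\in[0,1]$ we have $\frac2\pi\arcsin u\le1-h(\sqrt u)$.
\end{lem}
\begin{proof}
Write $\frac2\pi\arcsin u=\sum_{j\ge0}q_ju^{2j+1}$, where $q_j=\frac2\pi\binom{2j}j\frac{4^{-j}}{2j+1}$ and $\sum_jq_j=1$. Let $p'_0=p_1$ and $p'_j=p_{2j}+p_{2j+1}$ for $j\ge1$. Then $\sum_jp'_j=1$, and $1-h(\sqrt u)\ge\sum_jp'_ju^{2j+1}$ by \eqref{e:series}. We have
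\[
p'_0=\frac1{2\ln2}>\frac2\pi=q_0,\qquad p'_1=\frac7{60\ln2}>\frac1{3\pi}=q_1.
\]
The sequence $j\binom{2j}j4^{-j}$ is increasing and equals $3/4$ at $j=2$. Hence, for $j\ge2$,
\[
j(2j+1)p'_j=\frac1{\ln2}\Big(\frac{2j+1}{4(4j-1)}+\frac j{2(4j+1)}\Big)\le\frac1{\ln2}\Big(\frac5{28}+\frac18\Big)<0.44<\frac3{2\pi}\le j(2j+1)q_j.
\]
So $p'_j-q_j$ is positive for $j\le1$ and negative for $j\ge2$. It follows that
$\sum_j(p'_j-q_j)u^{2j+1}\ge u^4\sum_j(p'_j-q_j)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:entropy}]
For the first inequality, let $\x\sim\mu$ have second moments $\Sigma$, and put $m_i=\E[\x_i\mid\x_{<i}]$. The conditional expectation predicts at least as well as any linear function, so $1-\E m_i^2=\E(\x_i-m_i)^2\le d_i$. That is, $\E m_i^2\ge\rho_i^2$. Since $h(\sqrt u)$ is concave and decreasing,
\[
H(\x_i\mid\x_{<i})=\E\,h(m_i)\le h\Big(\sqrt{\E m_i^2}\Big)\le h(\rho_i).
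\]
The chain rule gives $H(\mu)\le\tilde H(\Sigma)$. The second inequality is Lemma~\ref{l:scalar} with $u=\rho_i^2$.

For the third, let $\x\sim\tilde\mu_t$ and $\tilde m_i=\E[f_t(g_i)\mid g_{<i}]$. Given $g_{<i}$, the vector $\x_{<i}$ is independent of $\x_i$. Therefore
\[
H(\x_i\mid\x_{<i})\ge H(\x_i\mid\x_{<i},g_{<i})=H(\x_i\mid g_{<i})=\E\,h(\tilde m_i)\ge1-\E\tilde m_i^2.
\]
It remains to show $\E\tilde m_i^2\le\frac2\pi\arcsin\rho_i^2$. This is trivial if $d_i=0$. Otherwise, given $g_{<i}$, the variable $g_i$ has a Gaussian density $\varphi$ of variance $d_i$. As $f_t$ is odd,
\[
\tilde m_i=\int_0^\infty f_t(z)\,(\varphi(z)-\varphi(-z))\,dz.
\]
The factor $\varphi(z)-\varphi(-z)$ does not change sign on $z>0$, and $|f_t|\le1$. Hence $|\tilde m_i|\le|\E[\sign(g_i)\mid g_{<i}]|$. Let $g_i'$ be a conditionally independent copy of $g_i$ given $g_{<i}$. Then $g_i,g'_i$ are jointly Gaussian with unit variances and correlation $1-d_i=\rho_i^2$, so
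\[
\E\tilde m_i^2\le\E[\sign(g_i)\sign(g'_i)]=\frac2\pi\arcsin\rho_i^2.\qedhere
\]
\end{proof}

The proof uses only that $f_t$ is odd and bounded by $1$. So the distribution of Li and Risteski also has entropy at least $H^*(\Sigma)$, for every $\beta\ge0$. We turn to the moments.

\begin{lem}
\label{l:moments}
For $i\ne j$ we have $\E_{\tilde\mu_t}[\x_i\x_j]=\lambda_{i,j}\Sigma_{i,j}$ with $a_t^2\le\lambda_{i,j}\le\E f_t(Z)^2$. Moreover $\E f_t(Z)^2\le\frac\pi2a_t^2$.
\end{lem}
\begin{proof}
Let $c_k$ be the coefficients of $f_t$ in the orthonormal Hermite basis. They vanish for even $k$, and $c_1=a_t$. Thus
\[
\E[\x_i\x_j]=\E[f_t(g_i)f_t(g_j)]=\Sigma_{i,j}\sum_{k\text{ odd}}c_k^2\,\Sigma_{i,j}^{k-1},
\]
and the last sum lies between $c_1^2$ and $\sum_kc_k^2=\E f_t(Z)^2$.

Let $Y=|Z|$ and $F=f_t(Y)$, so that $a_t=\E[YF]$. Both $F$ and $Y/F$ are nondecreasing functions of $Y>0$. Apply Chebyshev's association inequality to $Y$ and $F$, and then to $Y/F$ and $F$ under the measure reweighted by $F$. This gives
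\[
\E[YF]\ge\E Y\cdot\E F,\qquad \E[YF]\cdot\E F\ge\E Y\cdot\E F^2.
\]
Multiplying the two, $a_t^2\ge(\E Y)^2\,\E F^2=\frac2\pi\E f_t(Z)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $\tilde\mu=\tilde\mu_t$ with $a_t^2=\alpha$. It is centered because $f_t$ is odd. Since $\frac\pi2\alpha=\frac1{1+\beta}$, Lemma~\ref{l:moments} gives the claim on the moments. Theorem~\ref{t:entropy} gives $H(\tilde\mu)\ge H^*(\Sigma)$. Also $H(\tilde\mu)\ge H(\x\mid g)=n\eta_t=n\Ent(\alpha)$. Finally $\eta_t\ge1-\E f_t(Z)^2\ge1-\frac1{1+\beta}$.
\end{proof}

Nonzero means can be treated too. Given any $\mu$, apply the theorem to the second moments of $(\xi,\xi\x)$, where $\x\sim\mu$ and $\xi$ is an independent uniform sign. From the sample $(\mathbf y_0,\dots,\mathbf y_n)$ output $(\mathbf y_0\mathbf y_i)_{i=1}^n$. Means and pairwise moments are then preserved within the same window. As $\mathbf y$ and $-\mathbf y$ have the same law, the output has entropy $H(\mathbf y)-1\ge H(\mu)$.

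\section{Optimality of the tradeoff}
\label{s:hard}

We prove Theorem~\ref{t:hard} in four steps. We first show that a function on a hypercube can beat the curve $\Ent$ only through large linear Fourier coefficients. We then build a hard two-prover game in which, on satisfiable instances, a random perfect strategy has known pairwise marginals. We repeat this game to make its soundness small. Finally we turn the marginals into a matrix $\Sigma$ and decode a good strategy from any $(\alpha,\eta)$-approximation of it.

Several ideas come from earlier work. Separating large from small coefficients over a smooth game follows \citet{grsw} and \citet{brs}; smoothness is due to \citet{khot}. Having known local marginals is a zero-knowledge property, as in \citet{dfkns}, and \citet{bg} used such a property to prove hardness of the quantum marginal problem. Our game consists of equations over a nonabelian group \citep[cf.][]{gr}, randomized in the manner of \citet{kilian}. We use two results as black boxes.

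\begin{thm}[\citealp{petrank}; see also \citealp{fhks}]
\label{t:col}
There are constants $D\ge3$ and $0<\epsilon_0\le1/6$ for which it is NP-hard to distinguish, among simple graphs of maximum degree at most $D$, the 3-colorable graphs from those in which every 3-coloring leaves at least an $\epsilon_0$ fraction of the edges monochromatic.
\end{thm}

We call graphs of the second kind \emph{far}. For example, $K_4$ is far.

\begin{thm}[\citealp{raz}]
\label{t:raz}
For all $\epsilon>0$ and $s$ there is $\omega<1$ with the following property. If a two-prover one-round game has at most $s$ answers per prover and value at most $1-\epsilon$, then for every $j$ its $j$-fold parallel repetition has value at most $\omega^j$.
\end{thm}

\subsection{Small Fourier coefficients}

Below, $y$ is uniform on a hypercube and $\|\cdot\|$ is the Euclidean norm.

\begin{lem}
\label{l:small}
Let $t\in(0,\infty)$, $\theta=t/a_t$ and $\tau>0$. For $F:\{-1,1\}^k\to[-1,1]$, let $s$ be obtained from $b=\E_y[F(y)y]\in\R^k$ by zeroing the entries of absolute value greater than $\tau$. Then
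\[
\|s\|^2\le a_t^2+\frac{2\ln2}\theta\big(\eta_t-\E_yh(F(y))\big)+\theta^2\tau.
\]
\end{lem}
\begin{proof}
Let $\psi(w)=\ln(2\cosh w)$ and $\Lambda(u)=\E\psi(uZ)$. The Gibbs inequality for one bit says that $(\ln2)h(z)+wz\le\psi(w)$, with equality at $z=\tanh w$. In particular $\Lambda(t)=(\ln2)\eta_t+ta_t$. Apply the inequality with $z=F(y)$ and $w=\theta\langle s,y\rangle$. Since $\langle s,b\rangle=\|s\|^2$,
\[
(\ln2)\,\E_yh(F(y))+\theta\|s\|^2\le\E_y\psi(\theta\langle s,y\rangle)\le\Lambda(\theta\|s\|)+\theta^3\tau/2.
\]
The last step replaces the $y_i$ by Gaussians one at a time. As $|\psi'''|\le1$, Taylor's theorem bounds the total error by $\frac16(1+\E|Z|^3)\theta^3\sum_i|s_i|^3$, and $\sum_i|s_i|^3\le\tau\|b\|^2\le\tau$. With $u=\theta\|s\|$ we obtain
\[
(\ln2)\,\E_yh(F(y))+\frac\theta2\|s\|^2\le\Lambda(u)-\frac{u^2}{2\theta}+\frac{\theta^3\tau}2.
\]
For $u>0$ the derivative of $\Lambda(u)-u^2/(2\theta)$ is $u(a_u/u-a_t/t)$. Gaussian integration by parts gives $a_u/u=\E\cosh^{-2}(uZ)$, which decreases in $u$. So the maximum over $u\ge0$ is at $u=t$, where the value is $(\ln2)\eta_t+\theta a_t^2/2$. Multiplying by $2/\theta$ finishes the proof.
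\end{proof}

\subsection{A game with known pairwise marginals}

Let $G$ be a simple graph with maximum degree at most $D$ and no isolated vertices. Let $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}$ be the quaternion group. Two elements anticommute exactly when they lie in two different classes among $\{\pm\mathbf i\},\{\pm\mathbf j\},\{\pm\mathbf k\}$. These classes will be the three colors.

\medskip\noindent\textbf{Triangles.} Take a point $o$, and two points $i',i''$ for each vertex $i$ of $G$. The \emph{loop} of $i$ is the cycle $o,i',i'',o$. For each edge $ij$ of $G$, oriented arbitrarily, take a torus with point set $\mathbb Z_3^2$ and the $18$ triangles
\[
\{z,\,z+(1,0),\,z+(1,1)\},\qquad\{z,\,z+(0,1),\,z+(1,1)\}\qquad(z\in\mathbb Z_3^2).
\]
Identify $(0,0),(1,0),(2,0)$ with $o,i',i''$, and $(0,1),(0,2)$ with $j',j''$. The other four points belong to this torus only. Let $\T$ be the set of all $18|E(G)|$ triangles. We call their edges \emph{sides}.

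Different tori share only sides of loops, and each side lies in at most $2D$ triangles. Two distinct triangles share at most one side, and we call them \emph{neighbors} if they do. Each triangle has fewer than $\Delta:=6D$ neighbors.

\medskip\noindent\textbf{Equations.} Put $\sigma_c=-1$ for the triangle $c=\{(0,0),(1,0),(1,1)\}$ of each torus, and $\sigma_c=1$ for all others. An \emph{assignment} gives each oriented side $xy$ a value $q_{xy}\in Q_8$, with $q_{yx}=q_{xy}^{-1}$. The equation of $c=\{x,y,z\}$ is
\[
q_{xy}q_{yz}q_{zx}=\sigma_c.
\]
It does not depend on the order of $x,y,z$, because $\sigma_c$ is central and is its own inverse. Write $P_i=q_{oi'}q_{i'i''}q_{i''o}$.

\begin{lem}
\label{l:torus}
Given values on the loops of $i$ and $j$ extend to a solution of the $18$ equations of the torus of $ij$ if and only if $P_i$ and $P_j$ anticommute.
\end{lem}
\begin{proof}
Cut the torus along the two loops. The result is a triangulated square whose boundary values are given and whose interior sides are free. The product around the boundary is $P_iP_jP_i^{-1}P_j^{-1}$. In the square, negate the value on the boundary side from $(0,0)$ to $(1,0)$. The only triangle of the square containing this side is the one with $\sigma_c=-1$. All equations now have right-hand side $1$, and the boundary product is $-P_iP_jP_i^{-1}P_j^{-1}$.

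If all these equations hold, contracting the boundary across one triangle at a time shows that its product is $1$. Conversely, if the product is $1$, the boundary values have the form $q_{xy}=\phi_x^{-1}\phi_y$ for some $Q_8$-valued function $\phi$ on the boundary points of the square. Extend $\phi$ arbitrarily to the interior points and use the same formula on the interior sides.
\end{proof}

\noindent\textbf{The base game.} Let $L_c$ be the set of the $64$ solutions of the equation of $c$, which we call \emph{labels}. Labels of $c$ and $c'$ are \emph{consistent} if they agree on all common sides. For all $c,c'\in\T$, let $R_{cc'}\in\{0,1\}^{L_c\times L_{c'}}$ be the indicator matrix of consistency. Thus $R_{cc}=I$, and $R_{cc'}$ is all ones if there is no common side.

Let $W$ be the symmetric stochastic matrix on $\T$ with $W(c,c')=1/\Delta$ for neighbors and all remaining mass on the diagonal. Note that $W(c,c)\ge1/\Delta$. In the base game, one prover receives a uniform $c$ and the other receives $c'\sim W(c,\cdot)$. They win if they answer with consistent labels.

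\begin{lem}
\label{l:basesound}
If $G$ is far, the base game has value at most $1-\epsilon_0/(18\Delta)$.
\end{lem}
\begin{proof}
Suppose a pair of strategies loses with probability $\epsilon$. Each possible pair of questions has probability at least $1/(\Delta|\T|)$. So at most $\epsilon\Delta|\T|$ triangles occur as the first question of a losing pair. Give each side the value that the second prover gives it in one fixed triangle containing it. On every triangle not counted above, this assignment agrees with the first prover's label and hence satisfies the equation. So at most $18\epsilon\Delta|E(G)|$ tori contain a violated equation.

Color $i$ by the class of $P_i$, and arbitrarily if $P_i=\pm1$. By Lemma~\ref{l:torus}, the edges of all other tori are properly colored. Hence $18\epsilon\Delta\ge\epsilon_0$.
\end{proof}

Let $C_{cc'}=R_{cc'}/\|R_{cc'}\|_F^2$. This is the probability table of a uniformly random consistent pair of labels, and it can be computed without a coloring.

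\begin{lem}
\label{l:zk}
The block matrix $C=(C_{cc'})_{c,c'\in\T}$ is positive semidefinite. If $G$ is 3-colorable, there is a random labeling $(\ell_c)_{c\in\T}$ such that $(\ell_c,\ell_{c'})$ has law $C_{cc'}$ for all $c,c'$.
\end{lem}
\begin{proof}
Fix an orientation of each side. Under the uniform measure on $L_c$, the three side values $q_e$ are uniform and pairwise independent. So any $z_c:L_c\to\R$ has an orthogonal decomposition
\[
z_c=\bar z_c+\sum_{e\subset c}z_{c,e}(q_e)+z_c^\perp,\qquad \bar z_c=\E z_c,\quad z_{c,e}=\E[z_c\mid q_e]-\bar z_c.
\]
The number $z_c^\top C_{cc'}z_{c'}$ equals $\E z_c^2$ if $c=c'$. It equals $\bar z_c\bar z_{c'}+\E[z_{c,e}z_{c',e}]$ if $c,c'$ are neighbors with common side $e$, and $\bar z_c\bar z_{c'}$ otherwise. Therefore
\[
\sum_{c,c'}z_c^\top C_{cc'}z_{c'}=\Big(\sum_c\bar z_c\Big)^2+\sum_e\E\Big(\sum_{c\supset e}z_{c,e}\Big)^2+\sum_c\E(z_c^\perp)^2\ge0.
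\]

Now take a proper coloring of $G$ with colors $\mathbf i,\mathbf j,\mathbf k$. Let $q_{oi'}$ be the color of $i$, and let $q_{i'i''}=q_{i''o}=1$. By Lemma~\ref{l:torus} this extends to a solution of all equations. Draw an independent uniform $\phi_x\in Q_8$ for each point $x$, and replace every $q_{xy}$ by $\phi_x^{-1}q_{xy}\phi_y$. This is a group action that preserves each equation. Let $\ell_c$ be the resulting label of $c$.

It suffices to show that the action is transitive on the consistent pairs of labels of any $c,c'$, since a uniform group element then produces a uniform pair. Choose two sides of $c$ and two of $c'$ so that their union is a forest. If $c=c'$, choose the same two. If $c,c'$ are neighbors, include the common side in both choices. Otherwise they share at most one point and any choice works. Proceeding outwards from a root of each tree, we can pick $\phi$ so that every side of the forest gets the value $1$. The equations then determine the remaining sides of $c$ and $c'$. So all consistent pairs lie in one orbit.
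\end{proof}

\subsection{Smooth repetition}

Let $r,m$ be positive integers with $m\ge\max\{9r,r^2\}$, and let $p=r/m$. In the \emph{repeated game} the first question $v\in\T^m$ is uniform. The second question $w$ is obtained as follows: independently for each $j$, with probability $p$ draw $w_j\sim W(v_j,\cdot)$, and otherwise set $w_j=v_j$. The labels of $v$ are the elements of $L_v=\prod_jL_{v_j}$, a set of size $k=64^m$. The provers win if their labels are consistent in every coordinate. For all $v,w\in\T^m$ put
\[
R_{vw}=\bigotimes_jR_{v_jw_j},\qquad C_{vw}=\bigotimes_jC_{v_jw_j}=\frac{R_{vw}}{\|R_{vw}\|_F^2}.
\]
For a family $b=(b_v)$ with $b_v\in\R^{L_v}$, define the quadratic form $\mathcal Q(b)=\E_{(v,w)}[b_v^\top R_{vw}b_w]$, where $(v,w)$ is a random pair of questions.

\begin{lem}
\label{l:rep}
There are constants $\omega<1$ and $K_0$, independent of $G$, $r$ and $m$, such that:
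\begin{enumerate}
\item[(i)] If $G$ is far, the repeated game has value at most $e^{-(1-\omega)r}$.
\item[(ii)] There are symmetric matrices $A_v$ such that $0\le\mathcal Q(b)\le\E_v[b_v^\top A_vb_v]$ for all $b$, and every diagonal entry of $(A_v-I)^4$ is at most $K_0r^2/m$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Condition on the set $S$ of coordinates in which $w_j$ is drawn from $W$, and on the questions outside $S$. The provers must then win $|S|$ independent copies of the base game. By Lemma~\ref{l:basesound} and Theorem~\ref{t:raz}, the value is at most $\E\,\omega^{|S|}=(1-p(1-\omega))^m\le e^{-(1-\omega)r}$.

(ii) For equal or neighboring $c,c'$, let $\Pi_{cc'}$ be the $0/1$ matrix of the map restricting a label of $c$ to the common sides. Then $R_{cc'}=\Pi_{cc'}^\top\Pi_{c'c}$. The matrix $\Pi_{cc'}^\top\Pi_{cc'}$ is either $I$ or, after reordering, a direct sum of $8\times8$ all-ones blocks. So
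\[
B_c=\sum_{c'}W(c,c')\,\Pi_{cc'}^\top\Pi_{cc'}
\]
has unit diagonal and satisfies $0\preceq B_c\preceq8I$. Let $M$ be the matrix with blocks $W(c,c')R_{cc'}$. Summing the inequality $2|z_c^\top R_{cc'}z_{c'}|\le\|\Pi_{cc'}z_c\|^2+\|\Pi_{c'c}z_{c'}\|^2$ with weights $W(c,c')$ gives $-8I\preceq M\preceq\diag(B_c)$. Since $p\le1/9$,
\[
0\preceq(1-p)I+pM\preceq\diag\big(I+p(B_c-I)\big).
\]
Tensor powers preserve the order of positive semidefinite matrices. The $m$-th tensor power of the middle matrix has blocks $\Pr[w\mid v]R_{vw}$. This proves the bounds on $\mathcal Q$ with $A_v=\bigotimes_j(I+p(B_{v_j}-I))$.

The matrix $B_c-I$ has zero diagonal and norm at most $7$. So for $0\le l\le4$ the diagonal entries of $(I+p(B_c-I))^l$ are $1+O(p^2)$, with an absolute constant. As $mp^2=r^2/m\le1$, the diagonal entries of $A_v^l$ are $1+O(r^2/m)$. In the binomial expansion of $(A_v-I)^4$ the leading terms cancel.
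\end{proof}

\subsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{t:hard}]
\textbf{Parameters.} There is a finite $t>0$ such that, with $\theta=t/a_t$,
\[
\alpha_0:=a_t^2+\frac{2\ln2}\theta(\eta_t-\eta)<\alpha.
\]
Indeed, if $\alpha<2/\pi$, take $a_t^2=\alpha$. If $\alpha=2/\pi$, then $\eta>0$, and any finite $t$ with $\eta_t\le\eta$ works. If $\alpha>2/\pi$, use that $\alpha_0\to2/\pi$ as $t\to\infty$.

Let $\kappa=(\alpha-\alpha_0)/4$. Choose in turn a number $\tau\in\{\frac12,\frac14,\frac18,\dots\}$, a positive integer $N$ and a number $\gamma>0$ with
\[
\theta^2\tau\le\kappa,\qquad\frac{2\ln(N+1)}{\theta N}\le\kappa,\qquad\gamma+\frac\gamma\tau\le\kappa.
\]
Fix a rational $\delta$ with $0<\delta\le\tau^4\kappa^2/8$. Choose $r$ with $e^{-(1-\omega)r}\le\delta$, and then $m\ge\max\{9r,r^2\}$ with $K_0r^2/m\le\gamma^4$. None of these constants depends on $G$. By Lemma~\ref{l:rep}, the repeated game has value at most $\delta$ if $G$ is far. Also $\|(A_v-I)^2e_\ell\|\le\gamma^2$ for each standard basis vector $e_\ell$, and therefore
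\begin{equation}
\label{e:smooth}
\|(A_v-I)e_\ell\|\le\gamma,\qquad\|(A_v-I)^2\|_F\le\gamma^2\sqrt k.
\end{equation}

\medskip\noindent\textbf{The matrix.} The coordinates are the triples $(v,y,j)$ with $v\in\T^m$, $y\in\{-1,1\}^{L_v}$ and $j\in[N]$. There are $n=|\T|^m2^kN$ of them. Define
\[
\Sigma_{(v,y,j),(w,y',j')}=y^\top C_{vw}\,y'.
\]
This rational matrix is computable in polynomial time. Its diagonal is $1$ because $C_{vv}=I/k$, and it is positive semidefinite because $C^{\otimes m}$ is.

If $G$ is 3-colorable, then $\Sigma$ is realizable. To see this, take $m$ independent labelings $\ell^1,\dots,\ell^m$ from Lemma~\ref{l:zk}, and put $\ell_v=(\ell^1_{v_1},\dots,\ell^m_{v_m})$. Then $(\ell_v,\ell_w)$ has law $C_{vw}$ for all $v,w$. So the signs $\x_{v,y,j}=y_{\ell_v}$ have second moments $\Sigma$.

\medskip\noindent\textbf{Decoding.} Given any $\x\in\{-1,1\}^n$, let
\[
F_v(y)=\frac1N\sum_{j=1}^N\x_{v,y,j},\qquad b_v=\E_y[F_v(y)y].
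\]
Write $b_v=s_v+u_v$, where $u_v$ keeps exactly the entries of absolute value greater than $\tau$. Since $\|b_v\|\le1$, the vector $u_v$ has at most $\tau^{-2}$ nonzero entries, and $\|u_v\|_1\le1/\tau$. Pad its support arbitrarily to a list of $\tau^{-2}$ labels, allowing repetitions. Independently for each prover and each $v$, choose a uniform entry of this list as the answer to $v$. The entries of $u_v$ lie in $[-1,1]$, so the expected value of the resulting pair of strategies is at least $\tau^4\mathcal Q(u)$.

\medskip\noindent\textbf{Claim.} \emph{For any $G$, if $\x$ is drawn from an $(\alpha,\eta)$-approximation of $\Sigma$, then the decoded strategies have expected value at least $2\delta$.}

Averaging the moment condition over $j,j'$ gives
\begin{equation}
\label{e:mom}
\E_\x[F_v(y)F_w(y')]=\lambda\cdot y^\top C_{vw}y'\qquad\text{for some }\lambda=\lambda(v,y,w,y')\in[\alpha,1].
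\end{equation}
Below $y,y'$ are independent and uniform, also when $v=w$. Thus $\E(y^\top Xy')^2=\|X\|_F^2$ for any matrix $X$. The lower bound on $\lambda$ gives, for all $v,w$,
\[
\E_\x[b_v^\top R_{vw}b_w]=\E_{y,y'}\big[\lambda\,(y^\top C_{vw}y')(y^\top R_{vw}y')\big]\ge\alpha\,\frac{\E(y^\top R_{vw}y')^2}{\|R_{vw}\|_F^2}=\alpha.
\]
Hence
\begin{equation}
\label{e:total}
\E_\x\mathcal Q(b)\ge\alpha.
\end{equation}
The upper bound on $\lambda$, the Cauchy--Schwarz inequality and \eqref{e:smooth} give
\begin{equation}
\label{e:flat}
\E_\x\|(A_v-I)b_v\|^2=\E_{y,y'}\big[\lambda\,(y^\top C_{vv}y')\,(y^\top(A_v-I)^2y')\big]\le\|C_{vv}\|_F\,\|(A_v-I)^2\|_F\le\gamma^2,
\end{equation}
since $\|C_{vv}\|_F=k^{-1/2}$.

Next we use the entropy. The average $F_v(y)$ takes at most $N+1$ values. Given this average, the block $(\x_{v,y,j})_{j\le N}$ takes at most $2^{Nh(F_v(y))}$ values. By subadditivity over the blocks,
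\[
\eta\le\frac{H(\x)}n\le\E_{\x,v,y}\,h(F_v(y))+\frac{\log_2(N+1)}N.
\]
Applying Lemma~\ref{l:small} to each $F_v$ and averaging, we get
\begin{equation}
\label{e:small}
\E_{\x,v}\|s_v\|^2\le\alpha_0+\frac{2\ln(N+1)}{\theta N}+\theta^2\tau\le\alpha_0+2\kappa.
\end{equation}
By \eqref{e:smooth} we have $\|(A_v-I)u_v\|\le\gamma\|u_v\|_1\le\gamma/\tau$. Since $\|s_v\|\le1$,
\[
s_v^\top A_vs_v=\|s_v\|^2+s_v^\top(A_v-I)(b_v-u_v)\le\|s_v\|^2+\|(A_v-I)b_v\|+\gamma/\tau.
\]
Together with Lemma~\ref{l:rep}(ii), \eqref{e:flat} and \eqref{e:small}, this yields
\[
0\le\E_\x\mathcal Q(s)\le\alpha_0+2\kappa+\gamma+\gamma/\tau\le\alpha-\kappa.
\]
The form $\mathcal Q$ is positive semidefinite, so $(\E_\x\mathcal Q(\cdot))^{1/2}$ satisfies the triangle inequality. By \eqref{e:total},
\[
(\E_\x\mathcal Q(u))^{1/2}\ge\sqrt\alpha-\sqrt{\alpha-\kappa}\ge\kappa/2.
\]
The decoded strategies thus have expected value at least $\tau^4\kappa^2/4\ge2\delta$. This proves the claim.

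\medskip\noindent\textbf{Part (a).} Take $G=K_4$. Then $\Sigma$ is a correlation matrix, and the game has value at most $\delta$. By the claim, $\Sigma$ has no $(\alpha,\eta)$-approximation.

\medskip\noindent\textbf{Part (b).} Suppose the sampler exists. Given $G$, run it on $\Sigma$, and reject if it fails to return a sign vector within its time bound. Otherwise decode, compute the value of the two strategies exactly, and accept if it exceeds $\delta$. All of this takes polynomial time.

A far graph is never accepted. If $G$ is 3-colorable, then $\Sigma$ is realizable. For an exact sampler the decoded value lies in $[0,1]$ and has mean at least $2\delta$, so it exceeds $\delta$ with probability at least $\delta$. A total variation error $o(1)$ lowers this probability by $o(1)$, and graphs of bounded size can be decided directly. Repeating $O(1/\delta)$ times gives an RP algorithm for the problem in Theorem~\ref{t:col}.
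\end{proof}

\section{Provable bounds for variational methods}
\label{s:var}

The Gibbs variational principle states that $\ln\mathcal Z=\max_\mu\{\E_\mu[\x^\top J\x]+(\ln2)H(\mu)\}$. The pairwise pseudo-moment matrices of degree 2 are exactly the correlation matrices. We relax the entropy to $\tilde H$ and consider
\begin{equation}
\label{e:relax}
U=\sup\big\{\langle J,\Sigma\rangle+(\ln2)\tilde H(\Sigma):\ \Sigma\succeq0,\ \Sigma_{i,i}=1\text{ for all }i\big\}.
\end{equation}
In the ferromagnetic case we follow \citet{lr} and add the constraints $\Sigma_{i,j}\ge0$. The Gibbs distribution satisfies them by the inequality of \citet{griffiths}.

\begin{proof}[Proof of Theorem~\ref{t:var}]
Each $d_i(\Sigma)$ is a minimum of linear functions of $\Sigma$, and $d\mapsto h(\sqrt{1-d})$ is concave and increasing by \eqref{e:series}. So $\tilde H$ is concave and \eqref{e:relax} is a convex program. The first inequality of Theorem~\ref{t:entropy} gives $U\ge\ln\mathcal Z$.

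Let $\Sigma$ be feasible. The distribution $\tilde\mu_\infty$ has second moments $\Sigma'_{i,j}=\frac2\pi\arcsin\Sigma_{i,j}$, and $\langle J,\Sigma'\rangle\ge\langle J,\Sigma\rangle/K$ in each of the three cases. In the first, this is because $\arcsin z\ge z$ on $[0,1]$. In the second, the power series of $\arcsin$ and the Schur product theorem give $\Sigma'\succeq\frac2\pi\Sigma$ \citep{nesterov}. In the third, it follows from $1-\frac2\pi\arcsin z\ge0.878(1-z)$ on $[-1,1]$ \citep{gw}. By Theorem~\ref{t:entropy}, $H(\tilde\mu_\infty)\ge\tilde H(\Sigma)\ge0$. Hence
\[
\ln\mathcal Z\ge\frac1K\langle J,\Sigma\rangle+(\ln2)\tilde H(\Sigma)\ge\frac1K\big(\langle J,\Sigma\rangle+(\ln2)\tilde H(\Sigma)\big).
\]
Taking the supremum over $\Sigma$ finishes the proof.
\end{proof}

\section{Conclusion}

If pairwise moments may shrink by a factor $2/\pi$, the full maximum entropy can be reached in polynomial time. If they may shrink by a factor $\alpha<2/\pi$, the same distribution can also be guaranteed $\Ent(\alpha)$ bits per coordinate. Unless $\mathrm{NP}=\mathrm{RP}$, both $2/\pi$ and $\Ent$ are optimal. We have not determined the best guarantee as a joint function of $\alpha$ and $H^*(\Sigma)/n$, and the corresponding questions for larger alphabets remain open.

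\end{document}
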